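\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\MM}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\epsilon}
\newcommand{\dhaus}{d_{\mathrm{haus}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\reach}{reach}
\DeclareMathOperator{\rank}{rank}

\title{Fitting a manifold of large reach by splitting the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a compact $d$-dimensional $C^2$ submanifold $\MM\subset\R^n$, of volume at most $V$ and reach at least $\tau$, is observed through independent samples perturbed by Gaussian noise of covariance $\sigma^2I$. Fefferman, Ivanov, Lassas and Narayanan proved that, for $\sigma$ below a threshold determined by $d$, $V$ and $\tau$, a number of samples linear in $n$ suffices to construct a manifold of reach at least $c\tau/d^6$ within Hausdorff distance $Cd\sigma^2/\tau$ of $\MM$. We give a short proof. Each sample is split into two copies with independent noise. One copy sorts the samples into groups and the other is averaged over each group, so that the noise contributes no bias. The same proof yields a $C^\infty$ manifold of reach at least $c\tau/d^2$, allows more noise, and needs no smoothness of the sampling density.
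\end{abstract}

\tableofcontents

\section{Introduction}

Manifold learning starts from the premise that data with many coordinates often have few degrees of freedom. A basic test of the premise is the following question. If points of an unknown manifold $\MM$ are seen only through Gaussian noise, can one build a manifold that is much closer to $\MM$ than the data are, and whose reach is comparable to that of $\MM$? The reach matters because projecting new data on to the fitted manifold is stable only at distances smaller than the reach.

Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} showed that one can. Their guarantees on distance and reach are independent of the ambient dimension and polynomial in the dimension of $\MM$. They hold even when a typical noise vector is far longer than the reach. The purpose of this paper is to prove their theorem more simply.

\subsection{Constants and notation}

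The letters $c$ and $C$ stand for positive universal constants that may change from line to line. Constants with subscripts keep their values. We write $B(p,r)$ for a closed Euclidean ball, $\omega_d$ for the volume of the unit ball of $\R^d$, $\HH^d$ for Hausdorff measure, $\dhaus$ for Hausdorff distance, and $\|\cdot\|$ for the operator norm. All projections are linear and orthogonal, and $Q^\perp=I-Q$. Choices made by the algorithm follow a fixed measurable rule.

\subsection{The model and the main theorem}

Let $\MM\subset\R^n$ be a compact $C^2$ submanifold without boundary, of dimension $d\ge1$, with $\HH^d(\MM)\le V$ and $\reach(\MM)\ge\tau$. Let $\mu$ be a probability measure on $\MM$ with
\[
\rho_{\min}\le V\,\frac{d\mu}{d\HH^d}\le\rho_{\max}.
\]
The data are
\[
y_i=x_i+\xi_i,\qquad i=1,\dots,N,
\]
where the $x_i\sim\mu$ and the $\xi_i\sim\mathcal N(0,\sigma^2I_n)$ are all independent. As in \cite{FILN}, the bounds $\rho_{\min},\rho_{\max}>0$ count as universal constants, the parameters $d,V,\tau$ and $\sigma>0$ are known, and the algorithm may generate Gaussian noise of its own. Put $\nu=V/(\omega_d\tau^d)$.

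\begin{theorem}\label{thm:main}
There are universal constants $C_0,C_1,c>0$ with the following property. Let $D=\min(n,\lceil C_0^d\nu\rceil)$ and $0<\eta<1$, and suppose that
\begin{equation}\label{eq:hyp}
\sigma\le\frac{\tau}{C_1\sqrt{dD}},\qquad \Delta\ge\frac{C_1d\sigma^2}{\tau}.
\end{equation}
Put $\delta=\min(\Delta/\tau,1/d)$ and $K=C_0^d\,\nu\,\delta^{-1-d/2}$, and let
\begin{equation}\label{eq:N}
N\ge K\big(n+\log(K/\eta)\big).
\end{equation}
Then, with probability at least $1-\eta$, the algorithm described below produces from $y_1,\dots,y_N$ a compact $d$-dimensional $C^\infty$ submanifold $\MM_o\subset\R^n$ without boundary such that
\[
\dhaus(\MM_o,\MM)\le\Delta,\qquad \reach(\MM_o)\ge c\tau/d^2.
\]
\end{theorem}

\begin{remark}\label{rem:source}
Theorem 1.1 of \cite{FILN} gives a $C^k$ manifold within distance $\Delta\ge Cd\sigma^2/\tau$ of $\MM$, of reach at least $c\tau/d^6$. It assumes in addition that the logarithm of the density is $C/\tau$-Lipschitz. Its noise bound and sample size are
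\begin{gather}
\sigma<r_cD_*^{-1/2},\qquad r_c=cd^{-C}\tau,\qquad D_*=\min\big(n,(\nu/c^d)^{1+d/2}\big),\label{eq:oldsigma}\\
N_*=\Big(\frac{n\tau\Delta}{d}+\tau^2\Big)\Big(\frac d\Delta\Big)^2\Big(\frac{r_c\sqrt d}{\sqrt{\tau\Delta}}\Big)^d\tilde N(\log\tilde N)^3\log\frac1\eta,
\qquad \tilde N=\frac{CV}{\omega_dr_c^d}\log\frac{CV}{\omega_dr_c^d}.\label{eq:oldN}
\end{gather}
Since $N_*\to0$ as $\Delta\to\infty$ or $\eta\to1$, upper bounds on $\Delta$ and $\eta$ are implicit in that statement. We read it with $\Delta\le c\tau$ and $\eta\le1/2$. (The proof in \cite{FILN} reduces to $\Delta=Cd\sigma^2/\tau$ with $\sigma$ still obeying \eqref{eq:oldsigma}, and so treats a smaller range of $\Delta$.) Then \eqref{eq:oldsigma} implies our noise bound and $N_*$ satisfies \eqref{eq:N}; the arithmetic is in Appendix~\ref{app:compare}. Thus Theorem~\ref{thm:main} contains the theorem of \cite{FILN}.
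\end{remark}

\subsection{Related work}

Estimation of a manifold under Gaussian noise was studied by Genovese, Perone-Pacifico, Verdinelli and Wasserman \cite{ridge}. Their density ridges have bias $O(\sigma^2\log(1/\sigma))$, with a sample bound exponential in $n$. A guarantee on the reach, with error of order $\sigma\sqrt n$, was obtained in \cite{putative}, the precursor of \cite{FILN}. See also Yao and Xia \cite{YaoXia}.

Several later estimators are easier to describe than that of \cite{FILN}, but give different guarantees. For uniform sampling, Yao, Su, Li and Yau \cite{YSLY} obtain error $O(\sigma^2\log(1/\sigma))$ and a reach bound of order $\sigma\tau$. Li and Yao \cite{LiYao} obtain error $O(\sigma^2)$ for uniformly sampled $C^3$ manifolds from order $\sigma^{-3d-5}$ samples. Qiao and Yao \cite{QiaoYao} show that a log-density ridge has error $O(\sigma^2)$ from order $\sigma^{-d-2}\log(1/\sigma)$ samples, for a density that is merely continuous and positive. Their constants may depend on $n$, and they give no quantitative bound on the reach. The large-noise algorithm of \cite{large} relies on \cite{FILN} for its final step. We know of no other proof of the full theorem of \cite{FILN}.

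\medskip\noindent{\bf Comparison with the proof in \cite{FILN}.}
We keep the outline of that proof: reduce the dimension by principal component analysis (PCA), find rough tangent planes, average over thin cylinders, and take the zero set of a function built from the averages. Its three long arguments are replaced.

First, in \cite{FILN} a sample enters a cylinder partly because of its noise, and the resulting bias is controlled by cancellations that use the Lipschitz density. We choose the cylinder with one copy of the sample and average another. Splitting a Gaussian observation in this way is a known device, called data fission in \cite{fission}; see also \cite{R2R,RY}. One copy selects a cell and the other is used for estimation in the work \cite{mixtures} on Gaussian mixtures. After the splitting, all we need is that a barycenter of nearby points of $\MM$ is quadratically close to $\MM$, a fact familiar from reconstruction by local convex hulls \cite{Divol}.

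Second, we analyze PCA by one singular value inequality, as is done in spectral clustering \cite{AM}. This needs no empirical process theory. We never study the projected manifold or its reach.

Third, the partition of unity needs no specially computed weights, because our net is separated at the scale of the bump functions. We do borrow from \cite{FILN} the use of a high power of a bump function together with H\"older's inequality, and the contour integral for spectral projections. The form of the defining equation of $\MM_o$ is that of Cheng and Chiu \cite{ChengChiu} and of \cite{YaoXia}. We solve it by a contraction in the normal directions, as is also done in \cite{QiaoYao}.

\subsection{Overview of the sections}

The data are divided into three batches of equal size.
\begin{enumerate}
\item Section~\ref{sec:prelim} lists the standard facts that we use, splits the noise, and fixes the parameters.
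\item In Section~\ref{sec:pca}, the first batch gives a $D$-dimensional subspace passing near every point of $\MM$.
\item Section~\ref{sec:planes} defines refined nets and reads off tangent planes from them.
\item Section~\ref{sec:net} contains one averaging procedure, which is run twice. On the second batch it gives a refined net at scale $c\tau$. On the third, using the tangent planes of that net, it gives one at scale $c\tau\sqrt\delta$.
\item Section~\ref{sec:output} turns the last net into $\MM_o$ by an explicit formula.
\end{enumerate}

\section{Geometric and probabilistic preliminaries}\label{sec:prelim}

From now on lengths are scaled so that $\tau=1$.

\subsection{Manifolds of positive reach}

The reach of a closed set is the supremum of the $r$ such that every point within distance $r$ of the set has a unique nearest point in it. Federer's criterion \cite[Theorem 4.18]{Federer} says that a compact $C^2$ submanifold has reach at least $r$ if and only if, for any two of its points $a$ and $b$, the vector $b-a$ lies within $|b-a|^2/(2r)$ of the tangent space at $a$. Boissonnat, Lieutier and Wintraecken \cite{BLW} show that the largest angle $\gamma$ between the tangent spaces at $a$ and $b$ then satisfies $2\sin(\gamma/2)\le|b-a|/r$. For projections $Q,T$ of equal rank, both $\|Q-T\|$ and $\|Q^\perp T\|$ equal the sine of the largest angle between their ranges. So if $T_p$ is the projection on to the tangent space of $\MM$ at $p$, then
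\begin{equation}\label{eq:reach}
|T_p^\perp(x-p)|\le\tfrac12|x-p|^2,\qquad \|T_x-T_p\|\le|x-p|\qquad(p,x\in\MM).
\end{equation}
The following consequences are well known (compare \cite{NSW}). A proof is included in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Let $p\in\MM$.
\begin{enumerate}
\item[(a)] If $Q$ is a projection with $\|Q-T_p\|\le1/4$, then $|Q(x-x')|\ge|x-x'|/2$ for all $x,x'\in\MM\cap B(p,1/4)$.
\item[(b)] For every tangent vector $t$ at $p$ with $|t|<1/8$ there is $x\in\MM$ with $T_p(x-p)=t$, $|x-p|\le2|t|$ and $|x-p-t|\le2|t|^2$.
\item[(c)] For $0<r\le1/4$ we have $\omega_d(r/2)^d\le\HH^d(\MM\cap B(p,r))\le\omega_d(2r)^d$.
\end{enumerate}
\end{lemma}

In particular $\nu\ge8^{-d}$, and for $p\in\MM$ and $0<r\le1$,
\begin{equation}\label{eq:theta}
\mu\big(B(p,r/100)\big)\ge4\theta(r),\qquad\text{where }\ \theta(r):=\frac{\rho_{\min}}{4\nu}\Big(\frac r{200}\Big)^d.
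\end{equation}

\subsection{Splitting the noise}

Draw $\zeta_i\sim\mathcal N(0,\sigma^2I_n)$, independent of each other and of the $x_j$ and $\xi_j$, and set
\begin{equation}\label{eq:split}
y_i'=y_i+\zeta_i=x_i+\xi_i',\qquad y_i''=y_i-\zeta_i=x_i+\xi_i''.
\end{equation}
The vectors $\xi_i'=\xi_i+\zeta_i$ and $\xi_i''=\xi_i-\zeta_i$ are jointly Gaussian and uncorrelated. Hence $x_i,\xi_i',\xi_i''$ are \emph{independent}, and the last two have law $\mathcal N(0,2\sigma^2I_n)$. We write $\xi'$ for a generic vector of this law.

We use three tail bounds. If $Q$ is a projection of rank $k$, then $\E\exp(|Q\xi'|^2/8\sigma^2)=2^{k/2}$, so Markov's inequality gives
\begin{equation}\label{eq:tail}
\p\big[|Q\xi'|\ge t\big]\le e^{-t^2/16\sigma^2}\qquad\text{whenever }t^2\ge8k\sigma^2.
\end{equation}
By Chernoff's bound, a binomial variable of mean at least $2m$ is less than $m$ with probability at most $e^{-m/4}$. Finally, an $n\times k$ matrix of independent standard Gaussians has norm greater than $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS}.

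\subsection{Choosing the parameters}

Fix a small universal constant $r_0$, the coarse scale. The constants $C$ of Sections~\ref{sec:pca}--\ref{sec:output} will not depend on it. Put
\[
\eps=r_0/100,\qquad r_1=r_0\sqrt\delta,\qquad \kappa=r_1^2\theta(r_1),\qquad \lambda=(64\sigma)^{-2},\qquad N_0=\lfloor N/3\rfloor.
\]
Here $r_1$ is the fine scale and $N_0$ is the size of a batch.

Choose $C_0$ so large that $C_0^d\nu\ge1000^d/(r_0^2\theta(r_0))$ for all $d$. Then $D\ge d$ and $K\ge1000^d/\kappa$. By \eqref{eq:N} we get $N_0\ge N/4\ge K/2$ and $\kappa N_0\ge2(n+\log(K/\eta))$. Since $N_0e^{-\kappa N_0}\le\kappa^{-1}e^{-\kappa N_0/2}$, it follows that
\begin{equation}\label{eq:batch}
\kappa N_0\ge n,\qquad N_0\ge241^d/\theta(r_1),\qquad 3N_0e^{-\kappa N_0}\le\eta/3.
\end{equation}

The constant $C_1$ is chosen last. From \eqref{eq:hyp} we have $D\sigma^2\le1/C_1$ and $d\sigma^2\le\delta/C_1$. We may therefore assume that
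\begin{equation}\label{eq:small}
\lambda\ge C\big(D/r_0^2+d/r_1^2\big),
\end{equation}
with as large a universal constant $C$ as we wish. In particular, \eqref{eq:tail} applies when $k=D$ and $t\ge r_0/100$, and also when $k=d$ and $t\ge r_1/100$. In both cases its right side is at most $1/4$.

\section{Finding a $D$-dimensional subspace near the manifold}\label{sec:pca}

Let $Y$ be the $n\times N_0$ matrix whose columns are the $y_i'$ of the first batch. Let $P$ be the projection on to the span of its top $D$ left singular vectors. If $D=n$, then $P=I$.

\begin{proposition}\label{prop:pca}
With probability at least $1-\eta/3$, every $p\in\MM$ satisfies
\begin{equation}\label{eq:pca}
|P^\perp p|\le6\eps,\qquad\text{and}\qquad |P(y_j''-p)|\le4\eps\ \text{ for some $j$ in the first batch.}
\end{equation}
\end{proposition}

\begin{proof}
Write $\theta=\theta(r_0)$ and $m=\theta N_0$. Write $Y=X+\Xi$, where $X$ has columns $x_i$ and $\Xi$ has columns $\xi_i'$. Let $\cA\subset\MM$ be a maximal set with mutual distances greater than $2\eps$. Every point of $\MM$ is within $2\eps$ of $\cA$, and $|\cA|\le1/\theta\le N_0$ by \eqref{eq:theta}. Consider the following events.
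\begin{enumerate}
\item[(i)] $\|\Xi\|\le3\sqrt2\,\sigma\sqrt{N_0}$.
\item[(ii)] For each $a\in\cA$, the set $I_a=\{i:x_i\in B(a,\eps)\}$ has at least $m$ elements.
\item[(iii)] Each $I_a$ contains an index $j$ with $|P\xi_j''|\le\eps$.
\end{enumerate}
We have $N_0\ge n$, and the $\xi_j''$ are independent of $P$ and the sets $I_a$. So the three tail bounds show that (i)--(iii) all hold, except with probability at most
\[
e^{-N_0/2}+|\cA|\,(e^{-m/4}+4^{-m})\le3N_0e^{-\kappa N_0}\le\eta/3.
\]
The second half of \eqref{eq:pca} follows from (iii).

For the first half we may suppose $D<n$, so that $D\ge5/\theta$. Then (i) and \eqref{eq:small} give $\|\Xi\|\le\eps\sqrt m$. Replacing each column of $X$ by a nearest point of $\cA$ gives a matrix $X_0$ with $\rank X_0\le|\cA|$, and the Frobenius norm of $X-X_0$ is at most $2\eps\sqrt{N_0}$. With $s_k$ denoting the $k$th largest singular value,
\[
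s_{D+1}(X)\le s_{D+1-|\cA|}(X-X_0)\le\frac{2\eps\sqrt{N_0}}{\sqrt{4/\theta}}=\eps\sqrt m.
\]
Since $\|P^\perp Y\|=s_{D+1}(Y)$, we obtain
\[
\|P^\perp X\|\le s_{D+1}(Y)+\|\Xi\|\le s_{D+1}(X)+2\|\Xi\|\le3\eps\sqrt m.
\]
The mean $\bar x_a$ of the $x_i$, $i\in I_a$, is the image under $X$ of a vector of length $|I_a|^{-1/2}\le m^{-1/2}$. Hence $|P^\perp\bar x_a|\le3\eps$. Every $p\in\MM$ is within $3\eps$ of some $\bar x_a$, so $|P^\perp p|\le6\eps$.
\end{proof}

For the rest of the proof we condition on a first batch for which \eqref{eq:pca} holds. Thus
\begin{equation}\label{eq:almostiso}
|P(x-x')|\ge|x-x'|-12\eps\qquad(x,x'\in\MM).
\end{equation}
This limits the rate at which $\mu$ can grow away from a point.

\begin{lemma}\label{lem:integral}
For $r\in\{r_0,r_1\}$ and $p\in\MM$,
\[
\int_{|x-p|\ge r}e^{-2\lambda|x-p|^2}\,d\mu(x)\le\theta(r)/2.
\]
\end{lemma}

\begin{proof}
We claim that $\mu(B(p,s))\le\rho_{\max}\nu^{-1}(2s)^de^{64Ds^2}$ for all $s>0$. For $s\le1/4$ this follows from Lemma~\ref{lem:basic}(c). For $s>1/4$, take a maximal $1/4$-separated subset of $\MM\cap B(p,s)$. By \eqref{eq:almostiso}, its image under $P$ is $1/8$-separated in a $D$-dimensional ball of radius $s$. So it has at most $(1+16s)^D\le e^{64Ds^2}$ points. The balls of radius $1/4$ about them cover $\MM\cap B(p,s)$, and the claim follows.

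For $s\ge r$, the claim and \eqref{eq:small} give
\[
\mu(B(p,s))\le C\theta(r)(400s/r)^de^{64Ds^2}\le\tfrac14\theta(r)e^{C(d/r^2+D)s^2}\le\tfrac14\theta(r)e^{\lambda s^2}.
\]
By Fubini's theorem the integral is at most $\int_r^\infty\mu(B(p,s))\,4\lambda s\,e^{-2\lambda s^2}\,ds\le\theta(r)/2$.
\end{proof}

\section{Learning tangent planes from a refined net}\label{sec:planes}

\begin{definition}
Let $0<R\le6r_0$. A finite set $Z\subset\R^n$ is a \emph{refined net at scale $R$} if its points are at least $R/2$ apart, and
\[
\dist(z,\MM)\le R^2\quad(z\in Z),\qquad \dist(p,Z)\le R\quad(p\in\MM).
\]
For $z\in Z$, let $Q_z$ be a projection of rank $d$ that minimizes
\[
\max\big\{|Q_z^\perp(z'-z)|:z'\in Z\cap B(z,10R)\big\}.
\]
\end{definition}

We write $z^*$ for the point of $\MM$ nearest to $z$. Since $R$ is small, the balls $B(z^*,R/8)$, $z\in Z$, are disjoint.

\begin{lemma}\label{lem:planes}
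Let $Z$ be a refined net at scale $R$, and let $p\in\MM$. Then $Z\cap B(p,11R)$ has at most $C^d$ points, and each such point $z$ satisfies
\[
|T_p^\perp(z-p)|\le CR^2,\qquad\|Q_z-T_p\|\le CR.
\]
\end{lemma}

\begin{proof}
The disjoint balls $B(z^*,R/8)$ lie in $B(p,13R)$, so Lemma~\ref{lem:basic}(c) bounds their number. The first inequality follows from \eqref{eq:reach} with $x=z^*$.

By \eqref{eq:reach} it suffices to prove the second inequality for $p=z^*$. Consider the vectors $w=z'-z$ with $z'\in Z$ and $|w|\le10R$. They satisfy $|T_p^\perp w|\le CR^2$ by the first inequality. By minimality they also satisfy $|Q_z^\perp w|\le CR^2$, and therefore $|Q_z^\perp T_pw|\le CR^2$.

Put $a=\|Q_z^\perp T_p\|=\|Q_z-T_p\|$, and choose a tangent vector $t$ at $p$ with $|t|=4R$ and $|Q_z^\perp t|=4Ra$. Take $x$ from Lemma~\ref{lem:basic}(b), and $z'\in Z$ within $R$ of $x$. Then $w=z'-z$ is within $2R$ of $x-p$, so $|w|\le10R$ and $|t-T_pw|\le2R$. Hence
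\[
4Ra\le|Q_z^\perp T_pw|+|Q_z^\perp(t-T_pw)|\le CR^2+2Ra,
\]
which gives $a\le CR$.
\end{proof}

\section{Obtaining refined nets by averaging}\label{sec:net}

\subsection{Averaging over windows}

A \emph{window} is a Borel set $W\subset\R^n$. For $x\in\MM$, put $g_W(x)=\p[x+\xi'\in W]$.

\begin{definition}
Let $r\in\{r_0,r_1\}$. A family of at most $N_0$ windows is \emph{$r$-admissible} if the following hold.
\begin{enumerate}
\item[(W1)] For each $p\in\MM$, some window $W$ has $g_W\ge1/2$ on $\MM\cap B(p,r/100)$.
\item[(W2)] For each window $W$ there is $p_W\in\MM$ such that $g_W(x)\le e^{-4\lambda|x-p_W|^2}$ for all $x\in\MM$ with $|x-p_W|\ge r$.
\end{enumerate}
\end{definition}

The points $p_W$ serve only in the analysis. The following procedure takes a family of windows and a fresh batch of $N_0$ samples.

\medskip\noindent\underline{Algorithm Average:}
\begin{enumerate}
\item For each window let $I_W=\{i:y_i'\in W\}$. Discard $W$ if $|I_W|<\theta(r)N_0$.
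\item For each remaining window let $z_W$ be the mean of the points $y_i''$, $i\in I_W$.
\item Return a maximal subset $Z$ of the points $z_W$ with mutual distances at least $3r$.
\end{enumerate}

\begin{proposition}\label{prop:average}
For a fixed $r$-admissible family, the output $Z$ is a refined net at scale $6r$ with probability at least $1-\eta/3$.
\end{proposition}

\begin{proof}
Write $\theta=\theta(r)$ and $m=\theta N_0$, so that $r^2m\ge\kappa N_0\ge n$. Fix a window $W$, and let a bar denote the mean over $i\in I_W$. We claim that each of the following statements fails with probability at most $e^{-r^2m}$.
\begin{enumerate}
\item[(i)] If $\int g_W\,d\mu\ge2\theta$, then $|I_W|\ge m$.
\item[(ii)] If $|I_W|\ge m$, then $\overline{|x-p_W|^2}\le2r^2$.
\item[(iii)] If $|I_W|\ge m$, then $|\overline{\xi''}|\le r^2$.
\end{enumerate}
For (i) this is Chernoff's bound. For (ii), let $\phi_i=|x_i-p_W|^2/r^2$ if $i\in I_W$ and $|x_i-p_W|\ge r$, and let $\phi_i=0$ otherwise. By (W2), the inequality $r^{-2}\le2\lambda$ and Lemma~\ref{lem:integral},
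\[
\E e^{\phi_i}\le1+\int_{|x-p_W|\ge r}e^{|x-p_W|^2/r^2}g_W(x)\,d\mu(x)\le1+\theta/2.
\]
The $\phi_i$ are independent, so $\p[\sum_i\phi_i\ge m]\le e^{-m}(1+\theta/2)^{N_0}\le e^{-m/2}$. Outside this event $\sum_{i\in I_W}|x_i-p_W|^2\le r^2|I_W|+r^2m$, which gives (ii).

For (iii), note that $I_W$ is independent of the $\xi_i''$. Given $I_W$, the vector $\overline{\xi''}$ therefore has the law of $\xi'/\sqrt{|I_W|}$. Now apply \eqref{eq:tail} with $Q=I$ and $t=r^2\sqrt m$, using $r^2\ge16\sigma^2$ and $r^2m\ge n$.

By \eqref{eq:batch}, statements (i)--(iii) hold for all windows with probability at least $1-\eta/3$. Assume that they do, and let $W$ be a window that is kept. Let $q$ be the point of $\MM$ nearest to $\bar x$, and put $h=|\bar x-q|$. By (ii), $h\le|\bar x-p_W|\le\sqrt2\,r\le1$. The vector $\bar x-q$ is normal to $\MM$ at $q$, so averaging \eqref{eq:reach} gives
\[
h=|T_q^\perp(\bar x-q)|\le\tfrac12\overline{|x-q|^2}=\tfrac12\overline{|x-\bar x|^2}+\tfrac12h^2\le r^2+\tfrac12h.
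\]
Thus $h\le2r^2$. Since $z_W=\bar x+\overline{\xi''}$, we conclude that
\[
\dist(z_W,\MM)\le3r^2,\qquad|z_W-p_W|\le2r.
\]

Finally, let $p\in\MM$ and take the window $W$ supplied by (W1). It is kept, by \eqref{eq:theta} and (i). Since $g_W(p)\ge1/2>e^{-4\lambda r^2}$, condition (W2) forces $|p-p_W|<r$. So $p$ is within $3r$ of $z_W$, and within $6r$ of $Z$.
\end{proof}

\subsection{Approximating $\MM$ at a coarse scale}

To verify (W2) we shall twice use the following remark. If $Q$ is a projection and $p$ minimizes $|Q(x-a)|$ over a set of points $x$, then the triangle inequality gives
\begin{equation}\label{eq:min}
|Q(x-a)|\ge\tfrac12|Q(x-p)|\qquad\text{for all $x$ in that set.}
\end{equation}

\begin{lemma}\label{lem:coarse}
The windows $W=\{y:|P(y-a)|\le6\eps\}$, where $a$ runs over the points $y_j''$ of the first batch, form an $r_0$-admissible family.
\end{lemma}

\begin{proof}
Given $p\in\MM$, use \eqref{eq:pca} to choose $a$ with $|P(a-p)|\le4\eps$. If $|x-p|\le\eps$ and $|P\xi'|\le\eps$, then $x+\xi'\in W$. This proves (W1).

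For any of the windows, let $p_W$ minimize $|P(x-a)|$ over $\MM$. Let $x\in\MM$ with $|x-p_W|\ge r_0=100\eps$. If $x+\xi'\in W$, then by \eqref{eq:min} and \eqref{eq:almostiso},
\[
|P\xi'|\ge\tfrac12\big(|x-p_W|-12\eps\big)-6\eps\ge\tfrac18|x-p_W|.
\]
Now \eqref{eq:tail} gives (W2).
\end{proof}

Run Algorithm Average on the second batch with these windows. We condition on its success. It gives a refined net $Z_0$ at scale $R_0=6r_0$, with projections $Q_z$ that satisfy $\|Q_z-T_{z^*}\|\le CR_0\le1/4$ by Lemma~\ref{lem:planes}.

\subsection{Approximating $\MM$ at a fine scale}

For each $z\in Z_0$, choose a maximal $(r_1/20)$-separated set of points $a$ in the disc $\{z+t:Q_zt=t,\ |t|\le R_0\}$. To each pair $(z,a)$ attach the cylinder
\[
W=\big\{y:\ |P(y-z)|\le2R_0,\ \ |Q_z(y-a)|\le r_1/10\big\}.
\]

\begin{lemma}\label{lem:fine}
These cylinders form an $r_1$-admissible family.
\end{lemma}

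\begin{proof}
The balls $B(z^*,R_0/8)$ are disjoint, so $|Z_0|\le1/\theta(r_0)$ by \eqref{eq:theta}. Each disc carries at most $(1+40R_0/r_1)^d\le(241r_0/r_1)^d$ points $a$. So there are at most $241^d/\theta(r_1)\le N_0$ cylinders.

Given $p\in\MM$, choose $z$ with $|p-z|\le R_0$, and then $a$ with $|Q_z(p-a)|\le r_1/20$. If $|x-p|\le r_1/100$, then $x+\xi'\in W$ as soon as $|P\xi'|\le\eps$ and $|Q_z\xi'|\le r_1/100$. Each of these two conditions fails with probability at most $1/4$. This proves (W1).

For any of the cylinders, let $p_W$ minimize $|Q_z(x-a)|$ over $\MM\cap B(z^*,1/4)$. Let $x\in\MM$ with $|x-p_W|\ge r_1$, and suppose that $x+\xi'\in W$. If $|x-z^*|\le1/4$, then by \eqref{eq:min} and Lemma~\ref{lem:basic}(a),
\[
|Q_z\xi'|\ge\tfrac14|x-p_W|-r_1/10\ge\tfrac18|x-p_W|.
\]
If $|x-z^*|>1/4$, then $|x-p_W|\le2|x-z^*|$, and by \eqref{eq:almostiso},
\[
|P\xi'|\ge|x-z^*|-12\eps-3R_0\ge\tfrac12|x-z^*|\ge\tfrac18\max\big(1,|x-p_W|\big).
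\]
In both cases \eqref{eq:tail} gives (W2).
\end{proof}

Run Algorithm Average on the third batch with these cylinders. Each family of windows was built from earlier batches only, so Proposition~\ref{prop:average} applies to both runs. Adding the three failure probabilities, we find that with probability at least $1-\eta$ the result is a refined net $Z$ at scale
\begin{equation}\label{eq:R}
R=6r_1=6r_0\sqrt\delta,\qquad\text{where }\ R\sqrt d\le6r_0.
\end{equation}
The rest of the proof is deterministic.

\section{Constructing the output manifold}\label{sec:output}

Fix a $C^\infty$ function $\psi:\R\to[0,1]$ equal to $1$ on $(-\infty,25]$ and to $0$ on $[36,\infty)$. For $z\in Z$ and $\dist(x,Z)<5R$, put
\[
\psi_z(x)=\psi\big(|x-z|^2/R^2\big),\qquad w=\sum_{z\in Z}\psi_z^{d+2}\ge1,\qquad\alpha_z=\psi_z^{d+2}/w.
\]
Use these weights to average the points of the net and their tangent projections:
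\[
\bar z(x)=\sum_z\alpha_z(x)\,z,\qquad A_x=\sum_z\alpha_z(x)\,Q_z.
\]
Let $\Pi_x$ be the projection on to the span of the eigenvectors of $A_x$ with eigenvalues less than $1/2$.

\begin{definition}
The output is the set
\[
\MM_o=\big\{x\in\R^n:\ \dist(x,Z)\le2R,\ \ \Pi_x\big(x-\bar z(x)\big)=0\big\}.
\]
\end{definition}

\subsection{The defining equation near a point of $\MM$}

Fix $p\in\MM$, take it as the origin, and write $T=T_p$. Let $B$ be the open ball of radius $4R$ about $p$. The functions above are defined on $B$, and only the points $z\in Z\cap B(p,10R)$ contribute there. All sums below are over these points. By Lemma~\ref{lem:planes} there are at most $C^d$ of them, and
\begin{equation}\label{eq:local}
|z|\le10R,\qquad|T^\perp z|\le CR^2,\qquad\|Q_z-T\|\le CR.
\end{equation}
Hence $\|A_x-T\|\le CR\le1/4$ on $B$. For complex $\zeta$ with $|\zeta|=1/2$, the resolvent $S=(\zeta-A_x)^{-1}$ therefore has norm at most $4$, and
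\begin{equation}\label{eq:riesz}
\Pi_x=\frac1{2\pi i}\oint_{|\zeta|=1/2}S\,d\zeta,\qquad
\Pi_x-T^\perp=\frac1{2\pi i}\oint_{|\zeta|=1/2}S\,(A_x-T)\,(\zeta-T)^{-1}\,d\zeta.
\end{equation}
So $\Pi_x$ is $C^\infty$ on $B$ and $\|\Pi_x-T^\perp\|\le CR<1$. In particular $T^\perp$ is injective on the range of $\Pi_x$. Applying $T^\perp$, we see that on $B$ the equation $\Pi_x(x-\bar z(x))=0$ is equivalent to
\begin{equation}\label{eq:fixed}
T^\perp x=F(x),\qquad\text{where }\ F(x):=T^\perp\bar z(x)-T^\perp(\Pi_x-T^\perp)\big(x-\bar z(x)\big).
\end{equation}
By \eqref{eq:local} there is a universal constant $C_2$ with $|F|\le C_2R^2$ on $B$. So every solution in $B$ with $|Tx|<3R$ lies in the slab
\[
\Omega=\{x:\ |Tx|<3R,\ |T^\perp x|\le C_2R^2\}\subset B.
\]

\subsection{A bound on the first two derivatives of $F$}

In the slab the weights vary slowly in the normal directions. To record this, we measure directions in the norm $|v|_*=|Tv|+|T^\perp v|/\sqrt d$. Say that a smooth scalar, vector or matrix function $G$ has \emph{size $h$} if
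\[
|\partial_v^jG(x)|\le Ch\,(d/R)^j\qquad\text{for }j=0,1,2,\quad x\in\Omega,\quad|v|_*\le1,
\]
with the operator norm in the case of matrices. By the Leibniz rule, a product of functions of sizes $h$ and $h'$ has size $hh'$.

\begin{lemma}\label{lem:size}
The function $F$ has size $R^2$.
\end{lemma}

\begin{proof}
Let $x\in\Omega$ and $|v|_*\le1$, so that $|v|\le\sqrt d$. Splitting into tangential and normal parts and using \eqref{eq:local} and \eqref{eq:R}, we get $|\langle x-z,v\rangle|\le CR+CR^2\sqrt d\le CR$. Hence $|\partial_v\psi_z|\le C/R$ and $|\partial_v^2\psi_z|\le Cd/R^2$, and so
\[
|\partial_v^j(\psi_z^{d+2})|\le C(d/R)^j\,\psi_z^d\qquad(j=0,1,2).
\]
There are at most $C^d$ terms and $w\ge1$, so H\"older's inequality gives
\[
\sum_z\psi_z^d\le(C^d)^{2/(d+2)}\,w^{d/(d+2)}\le C^2w.
\]
By the quotient rule, $\sum_z|\partial_v^j\alpha_z|\le C(d/R)^j$ for $j=0,1,2$.

Together with \eqref{eq:local}, this shows that $T^\perp\bar z$ has size $R^2$, and that $\bar z$ and $A_x-T=\sum_z\alpha_z(Q_z-T)$ have size $R$. The function $x\mapsto x$ also has size $R$, as $|v|\le d$. The identity $\partial_vS=S(\partial_vA_x)S$, applied twice, shows that $S$ has size $1$. By \eqref{eq:riesz}, $\Pi_x-T^\perp$ has size $R$. Both terms of $F$ therefore have size $R^2$.
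\end{proof}

\begin{lemma}\label{lem:graph}
The part of $\MM_o$ in the open set $U_p=\{x\in B:|Tx|<3R\}$ is the graph $\{t+f(t)\}$ of a $C^\infty$ map $f$ from the tangent disc $|t|<3R$ to the normal space. This graph lies within $CR^2$ of $\MM$, and for unit tangent vectors $e$,
\[
|f|\le C_2R^2,\qquad|\partial_ef|\le CdR,\qquad|\partial_e^2f|\le Cd^2.
\]
\end{lemma}

\begin{proof}
For a normal vector $u$ we have $|u|_*=|u|/\sqrt d$. So Lemma~\ref{lem:size} and \eqref{eq:R} give
\begin{equation}\label{eq:contract}
|\partial_uF|\le CR\sqrt d\,|u|\le|u|/2\qquad\text{on }\Omega.
\end{equation}
Thus for each $t$, the map $u\mapsto F(t+u)$ is a contraction of the ball $|u|\le C_2R^2$ of the normal space into itself. Its unique fixed point $f(t)$ is $C^\infty$ in $t$ by the implicit function theorem. The graph of $f$ is exactly the set of solutions of \eqref{eq:fixed} in $U_p$. By Lemma~\ref{lem:basic}(b), its points are within $CR^2$ of $\MM$, and hence within $2R$ of $Z$. So the graph equals $\MM_o\cap U_p$.

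Now differentiate $f(t)=F(t+f(t))$. With $u_1=\partial_ef(t)$ and $u_2=\partial_e^2f(t)$, we have at the point $t+f(t)$
\[
u_1=\partial_eF+\partial_{u_1}F,\qquad u_2=\partial^2_{e+u_1}F+\partial_{u_2}F.
\]
By \eqref{eq:contract} and Lemma~\ref{lem:size}, the first equation gives $|u_1|\le2|\partial_eF|\le CdR$. Then $|e+u_1|_*\le1+CR\sqrt d\le2$, and the second gives $|u_2|\le2|\partial^2_{e+u_1}F|\le Cd^2$.
\end{proof}

\subsection{Hausdorff distance and reach of $\MM_o$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The open sets $U_p$, $p\in\MM$, cover the compact set $\{x:\dist(x,Z)\le2R\}$, since $B(z,2R)\subset U_{z^*}$. The defining equation is continuous on them, so $\MM_o$ is compact. By Lemma~\ref{lem:graph}, $\MM_o$ is a $d$-dimensional $C^\infty$ submanifold without boundary that lies within $CR^2$ of $\MM$. The same lemma puts each $p\in\MM$ within $|f(0)|\le C_2R^2$ of $\MM_o$. As $r_0$ is small,
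\[
\dhaus(\MM_o,\MM)\le CR^2=36\,Cr_0^2\,\delta\le\delta\le\Delta.
\]

To bound the reach, let $a,b\in\MM_o$, and let $a^*,b^*$ be their nearest points on $\MM$. Apply Lemma~\ref{lem:graph} with $p=a^*$ as the origin, and put $t=Ta$ and $h=T(b-a)$. The vector $h+\partial_hf(t)$ is tangent to $\MM_o$ at $a$. So the distance from $b-a$ to the tangent space of $\MM_o$ at $a$ is at most
\[
\ell:=|T^\perp(b-a)-\partial_hf(t)|.
\]
If $|b-a|\le R$, then $b$ is also on the graph, and Taylor's theorem gives
\[
\ell=|f(t+h)-f(t)-\partial_hf(t)|\le Cd^2|b-a|^2.
\]
If $|b-a|>R$, then $|b^*-a^*|\le2|b-a|$, and \eqref{eq:reach} gives
\[
\ell\le\tfrac12|b^*-a^*|^2+CR^2+CdR\,|b-a|\le Cd\,|b-a|^2.
\]
By Federer's criterion, $\reach(\MM_o)\ge c/d^2$.
\end{proof}

\section{Concluding remarks}

With $d,V,\tau,\eta$ fixed and $\Delta=C_1d\sigma^2/\tau$, Theorem~\ref{thm:main} uses $O(\sigma^{-d-2}(n+\log(1/\sigma)))$ samples, whereas \eqref{eq:oldN} is of order $\sigma^{-d-2}(n+\sigma^{-2})$. The algorithm consists of one singular value decomposition, two rounds of averaging, and one plane fit for each point of the two nets. The plane fit is not a convex problem, but it involves only $C^d$ vectors and may be carried out in their span, so its size depends on $d$ alone.

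The exact value of $\sigma$ is needed for the independence in \eqref{eq:split}. Knowledge of $\sigma$ is also the standing assumption of \cite{FILN}. Its authors remark that an upper bound would suffice for their argument; we do not claim this for ours.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(a) We have $|x-x'|\le1/2$, and $\|Q-T_x\|\le1/2$ by \eqref{eq:reach}. Hence
\[
|Q^\perp(x-x')|\le|T_x^\perp(x-x')|+\tfrac12|x-x'|\le\tfrac34|x-x'|,
\]
and (a) follows from Pythagoras' theorem.

(b) Consider the map $\varphi(x)=T_p(x-p)$ on the compact set $\MM\cap B(p,1/4)$. By (a), $|x-p|\le2|\varphi(x)|$. If $|\varphi(x)|<1/8$, then $|x-p|<1/4$, and $\varphi$ is a local diffeomorphism at $x$ because $\|T_p-T_x\|<1$. The image of $\varphi$ is therefore both open and closed in the disc $|t|<1/8$. It contains $0$, so it contains the whole disc. If $\varphi(x)=t$, then $|x-p-t|=|T_p^\perp(x-p)|\le2|t|^2$ by \eqref{eq:reach}.

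(c) The map $\varphi$ is $1$-Lipschitz, and by (a) it has a $2$-Lipschitz inverse. The image of $\MM\cap B(p,r)$ lies in the disc of radius $r$, and by (b) it contains the open disc of radius $r/2$. Both volume bounds follow. \qed

\section{Verification of Remark~\ref{rem:source}}\label{app:compare}

Let $\tau=1$, $\Delta\le C_0^{-2}$ and $\eta\le1/2$, and recall that $\nu\ge8^{-d}$. Take the universal constants in \eqref{eq:oldsigma} so that $c\le1/(2C_0)$ and $r_c\le1/(C_1d)$, where we may assume $C_1\ge8$. Then $\nu/c^d\ge\lceil C_0^d\nu\rceil$, so $D_*\ge D$. Thus \eqref{eq:oldsigma} implies the bound on $\sigma$ in \eqref{eq:hyp}.

Put $L=1+\log d+\max(0,\log\nu)$, and let $C_*\ge e$ be the constant in the definition of $\tilde N$. Since $r_c\le1/(8d)$, we have $\log(C_*\nu r_c^{-d})\ge L$ and $\log\tilde N\ge1$. So \eqref{eq:oldN} gives
\[
N_*\ge C_*\,\nu\,(d/\Delta)^{1+d/2}\,(n+d/\Delta)\,L\log(1/\eta).
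\]
On the other hand, $1/\delta=(d/\Delta)/b$ with $b=\min(d,1/\Delta)\ge\min(d,C_0^2)$. Therefore $C_0^d\,b^{-1-d/2}$ is bounded by a universal constant, and
\[
K\le C\nu\,(d/\Delta)^{1+d/2}.
\]
Also $\log(1/\delta)\le\log d+1/\Delta$, so $\log K\le C(d/\Delta)L$ and
\[
n+\log(K/\eta)\le C\,(n+d/\Delta)\,L\log(1/\eta).
\]
Multiplying the last two displays shows that $N_*$ satisfies \eqref{eq:N} once $C_*$ is large enough. \qed

\end{document}
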